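\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cube}{\{0,1\}^n}

\begin{document}
\begin{frontmatter}
\title{Distributionally robust combinatorial optimization with incomplete data: optimal reductions to the nominal problem for any number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Ketkov's three-level distributionally robust model, in which each of $K$ training samples of an $n$-dimensional cost vector is known only up to a polytope. We ask how many calls to a nominal solver are needed to approximate it over an arbitrary binary feasible set, and we obtain tight bounds that do not depend on $K$. First, let the support be a box and the data polytopes arbitrary. If the robust problem of each single sample has an approximation scheme with polynomially many calls, by any algorithm, then $n^{O(\log n)}$ calls suffice for the whole data set at any fixed accuracy. Second, if the support and the samples are boxes cut by constraints of rank at most $r$, then $n^{O(r/\delta^2)}$ calls give accuracy $\delta$. In these two results the error is measured against the cost and the cost range of an optimal decision. It is a relative error if costs are known up to a constant factor, or if they lie in $[0,1]$ and the data are feedback on past decisions of a fixed size. Third, for bandit feedback with arbitrary overlaps we obtain the ratio $1+\delta$ with $n^{O(1/\delta^2)}$ calls, and with only $2^{O(1/\delta^2)}$ calls in the fixed-size setting. Finally, unconditional lower bounds show that all these exponents are optimal up to constant factors.
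\end{abstract}

\begin{keyword}
Distributionally robust optimization; Incomplete data; Combinatorial optimization; Approximation schemes; Oracle complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
Data-driven distributionally robust optimization (DRO) replaces the unknown distribution $\mathbb{Q}^*$ in a stochastic program
\[
\min_{x\in X}\ \E_{\mathbb{Q}^*}\{\ell(x,c)\}
\]
by the least favorable member of a family of distributions built from training data. A common choice of this family is a Wasserstein ball around the empirical distribution \cite{EK}. In combinatorial applications, however, the samples of the cost vector $c$ are rarely seen in full. A routing log, for example, may contain only the total duration of each past trip. Ketkov \cite{Ketkov} describes each of the $K$ samples by a polytope and lets an adversary choose both the samples and the distribution. He reformulates the resulting three-level problem as a mixed-integer linear program (MILP) whose size grows with $K$.

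In two cases he shows that the MILP can be avoided. For interval data, two \emph{nominal} problems $\min_{x\in X}w^\top x$ suffice. For total-cost (bandit) feedback on non-overlapping decisions of equal size, one of the past decisions is optimal. Overlapping decisions, which are the rule in practice, are left to the general MILP, and so is semi-bandit feedback with a non-interval support. This leads to the question of the present paper: \emph{which forms of incomplete data can be handled with a nominal solver alone, and how many calls do they require?}

\subsection{Related literature}
\textbf{DRO with complete and incomplete data.} Jackiewicz et al.\ \cite{JKZ} study the complexity of Wasserstein robust combinatorial problems with complete samples. Noisy and missing data are modeled in \cite{BVP,RB}, with an emphasis on statistical guarantees. For polyhedral data, the closest results to ours are the two special cases above \cite[Theorems 2 and 3]{Ketkov}.

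\textbf{Reductions to the nominal problem.} With one sample and zero radius, the three-level problem is a classical robust problem. Bertsimas and Sim \cite{BS} solve it for budgeted uncertainty with $n+1$ nominal problems, by writing the worst-case cost as a minimum of affine functions. Poss \cite{Poss} extends this to a fixed number of knapsack constraints, while Buchheim \cite{Buchheim} shows that general polytopes need exponentially many calls.

With $K$ samples the objective involves an average of $K$ worst-case costs. Such averages are studied by Dokka et al.\ \cite{DGR}, who combine the affine pieces of all terms and so need a number of calls exponential in $K$. Schemes for low-rank concave minimization \cite{GR} have the same drawback, since the rank of the average grows with $K$.

\textbf{Approximation by sampling.} We enumerate small samples from an unknown optimal solution. This idea is due to Arora et al.\ \cite{AKK}; see also Barman \cite{Barman}. The use of such a sample as a short message, whose length is governed by a VC dimension, follows Kremer et al.\ \cite{KNR}. For bandit feedback we also use one-bit minwise hashing \cite{Broder,LK}.

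\subsection{Our approach and contributions}
\textbf{Approach.} There is no evident way to combine algorithms for individual samples into an algorithm for their average. Affine upper bounds, on the other hand, can be added. We therefore prove first that \emph{any} nominal-solver approximation scheme for a robust problem forces its worst-case cost to be close to a minimum of few affine functions. It then remains to select one affine piece for each of the $K$ samples. We show that a single short list of items, drawn from an optimal decision, makes all $K$ selections at once with a small average error.

\textbf{Contributions.} Our results compare with earlier work as follows.
\begin{itemize}
\item While \cite{BS,DGR,Ketkov,Poss} treat specific uncertainty sets, Theorems \ref{thm:envelope} and \ref{thm:main} cover arbitrary data polytopes. They characterize the robust problems that reduce to polynomially many nominal ones. For an interval support, they show that any number of such samples can be handled with $n^{O(\log n)}$ calls.
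\item For constraints of rank $r$, the exponent in the number of calls is $O(r/\delta^2)$ and no longer grows with $K$ (Theorem \ref{thm:rank}). This includes semi-bandit feedback with a support of bounded rank.
\item For bandit feedback we drop the non-overlap assumption of \cite{Ketkov}. The problem becomes NP-hard, but $2^{O(1/\delta^2)}$ calls give the ratio $1+\delta$, whatever $n$ and $K$ are. If the assumptions of equal sizes and unit intervals are dropped too, $n^{O(1/\delta^2)}$ calls suffice (Theorem \ref{thm:bandit}).
\item These exponents are optimal up to constant factors, even for adaptive randomized algorithms with unlimited computing time (Theorem \ref{thm:lower}).
\end{itemize}

Section \ref{sec:problem} states the model and the notions of approximation. Section \ref{sec:solution} proves the upper bounds and Section \ref{sec:lower} the lower bounds.

\textbf{Notation.} The set of items is $\cA=\{1,\dots,n\}$, where $n\ge2$. Binary vectors are identified with subsets of $\cA$, and $\triangle$ is the symmetric difference. For a vector $w$ and a set $y$ we write $w(y)=w^\top y$. Throughout, $\delta\in(0,1]$, and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

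\section{Problem formulation}\label{sec:problem}
We study the binary case of the model in \cite{Ketkov} under the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] The set $X\subseteq\cube$ is nonempty and is accessed through a \emph{nominal solver}. Given $w\in\R^n$, the solver returns a minimizer of $w^\top x$ over $X$, with ties broken arbitrarily.
\item[\textbf{A2.}] The loss is $\ell(x,c)=c^\top x+t(x)$. The deterministic cost $t$ is a known affine function that is nonnegative on $X$. Its coefficients may have any sign.
\item[\textbf{A3.}] The support $\cS_0$ and the data sets $\cS_1,\dots,\cS_K$ are nonempty polytopes with $\cS_k\subseteq\cS_0\subseteq[l,u]$, where $0\le l\le u$. We put $d=u-l$.
\end{itemize}
Let $W^1$ be the type-1 Wasserstein distance for the $l_1$-norm between distributions on $\cS_0$. Let $\widehat{\mathbb{Q}}$ be the empirical distribution of $\hat c^1,\dots,\hat c^K$, and let $\varepsilon>0$. The three-level problem is
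\begin{equation}\label{F}\tag{\textbf{F}}
\min_{x\in X}\ \Phi(x)+t(x),\qquad
\Phi(x):=\max_{\hat c^1\in\cS_1,\dots,\hat c^K\in\cS_K}\ \max_{\mathbb{Q}:\,W^1(\widehat{\mathbb{Q}},\mathbb{Q})\le\varepsilon}\E_{\mathbb{Q}}\{c^\top x\}.
\end{equation}
A \emph{worst-case cost} is a function $f(x)=\max_{c\in\cS}c^\top x$ on $\cube$, where $\cS\subseteq[l,u]$ is nonempty and compact. It is monotone and subadditive, and $f(0)=0$. Let $f_k$ be the worst-case cost of $\cS_k$, and let $\bar f=\frac1K\sum_kf_k$. The next lemma is essentially contained in \cite{Ketkov}.

\begin{lemma}\label{lem:dual}
The function $\Phi$ is a worst-case cost, $\Phi\ge\bar f$, and
\begin{equation}\label{eq:dual}
\Phi(x)=\min_{\lambda\ge0}\Big\{\lambda\varepsilon+\frac1K\sum_kg_{k,\lambda}(x)\Big\},\qquad
g_{k,\lambda}(x):=\max_{c\in\cS_0,\ \hat c\in\cS_k}\big\{c^\top x-\lambda\|c-\hat c\|_1\big\}.
\end{equation}
If $\cS_0=[l,u]$, then $\Phi(x)=\min\{\bar f(x)+\varepsilon,\ u^\top x\}$.
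\end{lemma}
\begin{proof}
In a transport plan, replace the destination of the $k$-th sample by its conditional mean $c^k\in\cS_0$. This preserves the objective and does not increase the transport cost. Hence $\Phi(x)$ is the maximum of $\frac1K\sum_k(c^k)^\top x$ subject to $c^k\in\cS_0$, $\hat c^k\in\cS_k$ and $\frac1K\sum_k\|c^k-\hat c^k\|_1\le\varepsilon$. The first two claims follow, and dualizing the last constraint gives (\ref{eq:dual}). If $\cS_0=[l,u]$, a unit of transport raises the objective by at most one, and this rate can be kept until the objective reaches $u^\top x$.
\end{proof}

\begin{definition}
A \emph{$\delta$-reduction} for a worst-case cost $f$ is a randomized algorithm that knows $f$ and $t$ and may call the nominal solver adaptively. For all $X$ and $t$ satisfying \textbf{A1} and \textbf{A2}, it always returns some $\hat x\in X$, and $(f+t)(\hat x)\le(1+\delta)\min_X(f+t)$ with probability at least $1/2$. Only its solver calls are counted.
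\end{definition}

\begin{definition}
A \emph{majorant} of $f$ is an affine function $m(x)=m(0)+\theta^\top x$ with $\theta\in[l,u]$ and $m\ge f$ on $\cube$. A \emph{$\delta$-envelope} of $f$ is a finite set of majorants whose minimum is at most $(1+\delta)f$ on $\cube$.
\end{definition}

For a worst-case cost $f$, the condition $\theta\in[l,u]$ is no restriction. Indeed, adding item $a$ raises $f$ by an amount in $[l_a,u_a]$. If $\theta_a>u_a$, we may thus replace $m(x)$ by $m(x\setminus\{a\})+u_ax_a$. If $\theta_a<l_a$, we may replace it by $m(x\cup\{a\})-l_a(1-x_a)$. So every affine upper bound on $f$ lies above a majorant, and we pass to that majorant without comment.

All our algorithms build a list of majorants of $\Phi$, minimize $m+t$ over $X$ for each $m$ in the list, and return the solution $\hat x$ with the least optimal value. This takes one call per majorant and gives
\begin{equation}\label{eq:list}
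\Phi(\hat x)+t(\hat x)\le m(x)+t(x)\qquad\text{for all $x\in X$ and all $m$ in the list.}
\end{equation}

\begin{definition}
Fix a reference vector $x^0\in\cube$ and put $D(x)=d(x\triangle x^0)$. A decision $\hat x\in X$ is \emph{$\delta$-optimal} if
\[
\Phi(\hat x)+t(\hat x)\le(1+\delta)\Phi(x)+t(x)+\delta D(x)\qquad\text{for all }x\in X.
\]
\end{definition}
For $x^0=0$, the quantity $D(x)$ is the range of the cost of $x$ over $[l,u]$. Section \ref{sec:lower} explains why this term is needed in general. In two natural situations it can be absorbed.

\begin{lemma}\label{lem:relative}
A $\delta$-optimal decision has approximation ratio at most $1+(1+\kappa)\delta$ in each of the following cases.
\begin{itemize}
\item[(a)] $u\le(1+\kappa)l$ and $x^0=0$.
\item[(b)] $\cS_0=[l,u]=[0,1]^n$, all decisions in $X$ have $h$ items, and each $\cS_k$ restricts only the costs of a set $A_k$ of $h$ items. Here $x^0$ consists of the items that lie in more than half of the sets $A_k$, and $\kappa=4$.
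\end{itemize}
\end{lemma}
\begin{proof}
It suffices to show that $D\le\kappa\Phi$ on $X$. In case (a), $D(x)\le\kappa l^\top x\le\kappa\Phi(x)$. In case (b), each item of $x\triangle x^0$ lies in $x\triangle A_k$ for at least half of the indices $k$. Hence $D(x)\le\frac2K\sum_k|x\triangle A_k|=\frac4K\sum_k|x\setminus A_k|\le4\bar f(x)\le4\Phi(x)$.
\end{proof}
Case (b) is the setting of \cite[Section 3.3]{Ketkov}, with arbitrary overlaps and arbitrary polyhedral feedback on each past decision.

\section{Solution approach}\label{sec:solution}
\subsection{General case}
The argument has two steps. The first converts a reduction for one sample into an envelope (Theorem \ref{thm:envelope}). The second merges the envelopes of all samples (Theorem \ref{thm:main}).

We begin with an adversary argument of the kind used in \cite{Buchheim}. Given $Y\subseteq\cube$, say that a vector $w$ \emph{exposes} a point $z$ if $w^\top z<w^\top y$ for all $y\in Y$. If $Y$ is empty, then $w=0$ exposes every point.

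\begin{lemma}\label{lem:expose}
Let $Y,Z\subseteq\cube$ be disjoint and nonempty. Suppose that an algorithm makes at most $Q$ calls, always returns a point of $Y$ when $X=Y$, and returns $z$ with probability at least $1/2$ when $X=Y\cup\{z\}$, for each $z\in Z$. Then some $(n+1)Q$ vectors together expose all of $Z$, and some vector exposes at least a fraction $1/(2Q)$ of $Z$.
\end{lemma}
\begin{proof}
Fix a solver for $Y$ and record the vectors submitted to it. A solver for $Y\cup\{z\}$ may give the same answer to every vector that does not expose $z$. With the same random choices, the two runs then coincide unless a recorded vector exposes $z$. So each $z$ is exposed with probability at least $1/2$, which gives the second claim. After $n+1$ independent runs the expected number of unexposed points is at most $2^n2^{-n-1}<1$, which gives the first.
\end{proof}

Exposing vectors depend on $t$ and are not upper bounds on $f$. The next lemma shows that they can nevertheless be used to improve a given majorant. Put
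\[
\rho=\frac{\delta}{24},\qquad \xi=\frac{\rho}{30},\qquad \gamma=\frac{\rho\xi}{4},\qquad R=\frac{288}{\gamma}+26,\qquad L=\Big\lceil\frac4\rho\Big\rceil,\qquad \delta'=\frac{\delta}{4R}.
\]
Thus $\gamma$ is of order $\delta^2$ and $\delta'$ is of order $\delta^3$.

\begin{lemma}\label{lem:improve}
Let a worst-case cost $f$ have a $\delta'$-reduction with $Q$ calls. Let $m$ be a majorant of $f$, put $s=m-f$, and let
$Z=\{z\in\cube: m(z)\le12,\ s(z)>\delta\}$.
Then there are $Qn^{O(1/\delta)}$ majorants such that each $z\in Z$ satisfies $m'(z)\le m(z)-\gamma$ for one of them, $m'$.
\end{lemma}
\begin{proof}
Let $\theta\ge0$ be the slope of $m$, and note that $m(0)\ge0$. Define
\[
e=s-\rho m,\qquad t=(1-\rho)(R-m),\qquad Y=\{y\in\cube: m(y)\le R,\ e(y)\le\delta/4\}.
\]
Then $t\ge0$ on $Y\cup Z$ and $f+t=(1-\rho)R-e$. For $z\in Z$ we have $e(z)>\delta/2$ and $(f+t)(z)\le R$. Every $y\in Y$ is therefore worse than $z$ by more than $\delta/4=\delta'R$, so it is not $(1+\delta')$-approximate for $X=Y\cup\{z\}$. By Lemma \ref{lem:expose}, some $(n+1)Q$ vectors expose all of $Z$.

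Label each $z\in Z$ by a triple $(w,G_1,G_2)$. Here $w$ is one of these vectors and exposes $z$, and $G_1=\{a\in z:\theta_a>\rho\}$. The set $G_2$ consists of the $L$ items of $z$ with the largest positive $w_a$, or of all items of $z$ with $w_a>0$ if there are fewer than $L$. Since $|G_1|\le12/\rho$, there are $Qn^{O(1/\delta)}$ labels. Let $Z'$ be a nonempty class of points with the same label, and put $G=G_1\cup G_2$. We claim that
\begin{equation}\label{eq:claim}
\int s\,d\nu\ge\gamma\quad\text{for every distribution $\nu$ on $\cube$ whose mean lies in $\operatorname{conv}Z'$.}
\end{equation}
Given (\ref{eq:claim}), consider the linear program that minimizes $\int s\,d\nu$ over pairs of distributions on $\cube$ and on $Z'$ with equal means. Its dual provides an affine function $\chi$ with $\chi\le s$ on $\cube$ and $\chi\ge\gamma$ on $Z'$. Then $m-\chi\ge f$ yields one majorant that serves all of $Z'$, and the lemma follows.

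Suppose that (\ref{eq:claim}) fails for some $\nu$ with mean $p\in\operatorname{conv}Z'$. Then $m(p)\le12$, the vector $w$ exposes $p$, and $p_a=1$ for $a\in G$. Moreover, every $a\notin G$ with $p_a>0$ satisfies
\begin{equation}\label{eq:light}
\theta_a\le\rho,\qquad\text{and if }w_a>0,\text{ then }|G_2|=L\text{ and }w_a\le\min_{a'\in G_2}w_{a'}.
\end{equation}
We obtain a contradiction by constructing $y'\in Y$ with $w^\top y'\le w^\top p$.

\emph{Step 1: splitting large sets.} Let $H=\{a:p_a>1/2\}$. Then $G\subseteq H$ and $m(H)\le2m(p)\le24$. For each $y$ in the support of $\nu$, split $y\setminus H$ greedily into $j\ge1$ parts $P_1,\dots,P_j$. By (\ref{eq:light}) we can arrange that $\theta(P_i)\le288/\gamma+1$ for all $i$ and $\theta(P_i)\ge288/\gamma$ for $i<j$. Replace $y$ by the sets
\[
(y\cap H)\cup P_1,\quad H\cup P_2,\quad\dots,\quad H\cup P_j,
\]
each with mass $\nu(y)$, and call the resulting measure $\mu$. These sets contain $G$, and $m\le R-1$ on each of them.

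The mean of $j-1$ is at most $\gamma\theta^\top p/288\le\gamma/24$, so the total mass of $\mu$ lies in $[1,1+\xi]$. The values of $m$ on the new sets sum to $m(y)+(j-1)m(H)$, and the values of $f$ sum to at least $f(y)$. Hence $\int s\,d\mu\le2\gamma$. For every item $a$, the construction preserves the mass
\[
\pi_a:=\mu\{y:a\in y\triangle H\}=\nu\{y:a\in y\triangle H\}=\min\{p_a,1-p_a\}.
\]

\emph{Step 2: discarding sets with large slack.} Call $y$ \emph{good} if $s(y)\le\frac\rho2(1+m(y))$, and \emph{bad} otherwise. The integral of $1+m$ over the bad sets is at most $4\gamma/\rho=\xi$. So the mass $\alpha$ of the good sets satisfies $|\alpha-1|\le\xi$. Let $\mu'$ be the restriction of $\mu$ to the good sets, divided by $\alpha$. Write $\pi_a=\alpha\pi'_a+\pi''_a$, where $\pi'_a=\mu'\{y:a\in y\triangle H\}$ and $\pi''_a$ is the contribution of the bad sets. Then $\pi''_a\le\xi$ and $\sum_{a\notin H}\theta_a\pi''_a\le\xi$.

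We restore the mean by changing each good set fractionally. Put
\[
\omega_a(y)=\begin{cases}
(\pi'_a-\pi_a)/\pi'_a&\text{if }\pi'_a>\pi_a\text{ and }a\in y\triangle H,\\
(\pi_a-\pi'_a)/(1-\pi'_a)&\text{if }\pi'_a<\pi_a\text{ and }a\notin y\triangle H,\\
0&\text{otherwise,}
\end{cases}
\]
and $\tilde y_a=y_a+(1-2y_a)\omega_a(y)$. The mean of $\tilde y$ under $\mu'$ is $p$. Hence we can fix a good $y$ in the support of $\mu'$ with $w^\top\tilde y\le w^\top p$.

In the first case above $\omega_a\le\xi$, and in the second $\omega_a\le2(\pi''_a+\xi\pi_a)$. Also $\omega_a=0$ if $p_a\in\{0,1\}$. Summing separately over $H\setminus y$ and over the items outside $H\cup y$, we get
\begin{equation}\label{eq:flip}
\sum_{a\notin y}\theta_a\omega_a\le24\xi+2(\xi+12\xi)=50\xi,\qquad\text{and}\qquad\omega_a\le3\xi\ \text{ for all }a.
\end{equation}

\emph{Step 3: rounding.} A fractional knapsack problem has an optimal solution with at most one fractional item. So any fractional selection can be replaced by a set of no greater cost which, together with at most one extra item, has no smaller gain.

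Apply this first to the items $a\notin y$ with $w_a<0$ and $\omega_a>0$, with fractions $\omega_a$, gains $-w_a$ and costs $\theta_a$. Let $T_+$ be the resulting set, including the extra item. By (\ref{eq:light}) and (\ref{eq:flip}), $\theta(T_+)\le50\xi+\rho\le3\rho$.

Next, let $c$ be a cost vector that attains $f(y)$. Apply the same fact to the items $a\in y$ with $w_a>0$ and $\omega_a>0$, with gains $w_a$ and costs $c_a$. None of these items is in $G$. If an extra item occurs, then $|G_2|=L$ by (\ref{eq:light}), and we replace it by the item of $G_2$ with the least $c_a$. That item has no smaller gain and costs at most $f(y)/L$. The resulting set $T_-\subseteq y$ satisfies $c(T_-)\le(3\xi+1/L)f(y)\le\frac\rho2m(y)$.

Let $y'=(y\setminus T_-)\cup T_+$. The fractional changes that we have not rounded cannot decrease the value of $w$, so $w^\top y'\le w^\top\tilde y\le w^\top p$. On the other hand, $m(y')\le m(y)+3\rho\le R$ and $f(y')\ge c^\top y'\ge f(y)-\frac\rho2m(y)$. Since $y$ is good,
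\[
e(y')=(1-\rho)m(y')-f(y')\le s(y)-\tfrac\rho2m(y)+3\rho\le\tfrac72\rho\le\delta/4 .
\]
Thus $y'\in Y$, which is the desired contradiction.
\end{proof}

\begin{theorem}\label{thm:envelope}
If a worst-case cost $f$ has a $\delta'$-reduction with $Q$ calls, then it has a $\delta$-envelope of size $(nQ)^{O(1/\delta^3)}$.
\end{theorem}
\begin{proof}
The majorant $\sum_af(\{a\})x_a$ is exact wherever $f=0$. Every other $x$ satisfies $v\le f(x)<2v$ for one of at most $n^2$ values $v=2^jf(\{a\})>0$ with integer $0\le j\le\log_2n$. We treat each $v$ separately and scale so that $v=1$.

Let $Z_0=\{z:1\le f(z)<2\}$. We first find majorants such that each $z\in Z_0$ has value at most $12$ under one of them. Let $Y=\{y:f(y)\ge4\}$. If $Y$ is empty, the constant $4$ will do. Otherwise, Lemma \ref{lem:expose} with $t=0$ gives $(n+1)Q$ vectors that expose all of $Z_0$.

Let $w$ be one of them and suppose that it exposes $z$. Let $w^+$ be its positive part, $T=\{a:w_a<0\}$ and $\beta=\min_{y\in Y}w(y)-w(T)$. Then $0\le w^+(z)<\beta$. Any set $y$ with $w^+(y)<\beta$ has $y\cup T\notin Y$, and hence $f(y)<4$. Call an item light if $w^+_a<\beta$. Partition a set $y$ of light items into the fewest parts of $w^+$-weight below $\beta$. Any two parts together weigh at least $\beta$, so there are at most $1+2w^+(y)/\beta$ parts. By subadditivity,
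\[
f(x)\le4+\frac8\beta\sum_{a\text{ light}}w^+_ax_a+\sum_{a\text{ not light}}f(\{a\})x_a\qquad\text{for all }x\in\cube .
\]
The right-hand side depends only on $w$ and is at most $12$ at $z$.

Now perform $\lceil12/\gamma\rceil$ rounds. In each round, apply Lemma \ref{lem:improve} to every majorant obtained so far and add the results to the list. The least value of the list at $z\in Z_0$ falls by at least $\gamma$ per round as long as it exceeds $f(z)+\delta$. It therefore ends at most $f(z)+\delta\le(1+\delta)f(z)$. Each of the $O(1/\delta^2)$ rounds multiplies the size of the list by $Qn^{O(1/\delta)}$.
\end{proof}

Conversely, a $\delta$-envelope of size $N$ gives a $\delta$-reduction with $N$ calls. Hence a class of robust problems has reductions with polynomially many calls for every fixed $\delta$ \emph{if and only if} it has envelopes of polynomial size for every fixed $\delta$. By Lemma \ref{lem:dual}, this equivalence also applies to (\ref{F}) itself, for any support and any data.

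We turn to the second step. Let $v_a=l_a$ for $a\notin x^0$ and $v_a=u_a$ for $a\in x^0$. For a majorant $m$ with slope $\theta$, define $\varphi_m(a)=|\theta_a-v_a|/d_a\in[0,1]$, with $\varphi_m(a)=0$ if $d_a=0$. Then
\begin{equation}\label{eq:expand}
m(x)=m(x^0)+v^\top(x-x^0)+\sum_{a\in x\triangle x^0}d_a\varphi_m(a).
\end{equation}
For a distribution $P$ on $\cA$ we write $P\varphi$ for the mean of $\varphi$, and $P_\tau$ denotes the empirical distribution of a tuple $\tau\in\cA^q$. A family $\cM$ of majorants has \emph{sampling error at most $\eta$} if
\[
\E_{\tau\sim P^q}\ \sup_{m\in\cM}\,(P\varphi_m-P_\tau\varphi_m)\le\eta\qquad\text{for every }P.
\]

\begin{lemma}\label{lem:sample}
For each $k$, let $\cM_k$ be a family of majorants of a function $g_k$, with sampling error at most $\eta$. Let $\Gamma=\{jd_a/q:a\in\cA,\ j=0,\dots,qn\}$. For each pair $(\tau,U)\in\cA^q\times\Gamma$ choose
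\begin{equation}\label{eq:erm}
m_k\in\operatorname*{argmin}_{m\in\cM_k}\ \big\{m(x^0)+U\,P_\tau\varphi_m\big\},
\end{equation}
assuming that the minima are attained, and put $M_{\tau,U}=\frac1K\sum_km_k$. Then for every $x\in\cube$ some pair satisfies
\[
M_{\tau,U}(x)\le\frac1K\sum_k\inf_{m\in\cM_k}m(x)+\Big(2\eta+\frac1q\Big)D(x).
\]
\end{lemma}
\begin{proof}
Write $D=D(x)$. If $D=0$, take $U=0$ and use (\ref{eq:expand}). Otherwise the largest $d_a$ over $x\triangle x^0$ lies in $[D/n,D]$, so some $U\in\Gamma$ satisfies $D\le U\le(1+1/q)D$. Let $P(a)=d_a/D$ for $a\in x\triangle x^0$, and draw $\tau\sim P^q$. Let $\Delta_k$ be the supremum in the definition of the sampling error of $\cM_k$. For any fixed $m\in\cM_k$, (\ref{eq:erm}) gives
\[
m_k(x^0)+D\,P\varphi_{m_k}\le m_k(x^0)+U\,P_\tau\varphi_{m_k}+U\Delta_k\le m(x^0)+U\,P_\tau\varphi_m+U\Delta_k .
\]
The expectation of the right-hand side is at most $m(x^0)+D\,P\varphi_m+D/q+2\eta D$. By (\ref{eq:expand}), $\E\,m_k(x)\le m(x)+(2\eta+1/q)D$. Take the infimum over $m$ and average over $k$. Some $\tau$ does at least as well as the expectation.
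\end{proof}

The number of samples drops out because the errors are averaged over $k$. The tuple need not be accurate for every sample.

\begin{theorem}\label{thm:main}
Let $\cS_0=[l,u]$, and let $K$, $\varepsilon$ and the polytopes $\cS_1,\dots,\cS_K$ be arbitrary.
\begin{itemize}
\item[(i)] If each $f_k$ has a $\delta$-envelope of size at most $N$, then $n^{O(\delta^{-2}\log2N)}$ calls yield a $\delta$-optimal solution of (\ref{F}).
\item[(ii)] If each $f_k$ has a $\delta'$-reduction with at most $Q$ calls, then $n^{O(\delta^{-5}\log(nQ))}$ calls yield a $\delta$-optimal solution of (\ref{F}).
\end{itemize}
In both cases the calls are deterministic and non-adaptive.
\end{theorem}
\begin{proof}
By Hoeffding's lemma \cite{Hoeffding}, each variable $P\varphi_m-P_\tau\varphi_m$ is sub-Gaussian with variance proxy $1/(4q)$. So a family of size $N$ has sampling error at most $\eta=\sqrt{\ln N/(2q)}$. For $q=\lceil8\delta^{-2}\ln2N\rceil$ we have $2\eta+1/q\le\delta$. Lemma \ref{lem:sample} then gives $n^{O(q)}$ majorants $M$ of $\bar f$ whose minimum is at most $(1+\delta)\bar f+\delta D$. By Lemma \ref{lem:dual}, the functions $M+\varepsilon$ and $u^\top x$ are majorants of $\Phi$, and their minimum is at most $(1+\delta)\Phi+\delta D$. Now (\ref{eq:list}) proves (i), and (ii) follows from (i) and Theorem \ref{thm:envelope}.
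\end{proof}

If the envelopes are given explicitly, the running time in (i) is the number of calls times a polynomial in the input size. Part (ii) bounds only the number of calls, because the proof of Theorem \ref{thm:envelope} is not an efficient construction.

\subsection{The case of constraints of bounded rank}
Suppose now that the support and the data have the form
\begin{equation}\label{eq:rank}
\cS_k=\{c\in[l^k,u^k]:B_kc\le b_k\},\qquad\operatorname{rank}B_k\le r,\qquad k=0,1,\dots,K,
\end{equation}
where $r\ge1$ and $[l^0,u^0]=[l,u]$. The number of rows is arbitrary, and the matrices may differ between samples. Interval observations and semi-bandit feedback affect only the boxes. Each budget constraint, and each exact or noisy partial sum, adds at most one to the rank.

We use the following standard bound \cite[Theorem 8.3.23]{Vershynin}. For a class of sets of VC dimension $V\ge1$, the expected largest deviation between probabilities and empirical frequencies in $q$ independent draws is $O(\sqrt{V/q})$.

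\begin{theorem}\label{thm:rank}
Under (\ref{eq:rank}), a $\delta$-optimal solution of (\ref{F}) can be found with $n^{O(r/\delta^2)}$ calls. For rational input, the remaining work takes time $n^{O(r/\delta^2)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Fix $k\ge1$ and $\lambda\ge0$. For multipliers $\mu,\nu\ge0$ put $\alpha=B_0^\top\mu$, $\beta=B_k^\top\nu$ and
\[
\psi_a(z)=\max\big\{(z-\alpha_a)c-\beta_a\hat c-\lambda|c-\hat c|:\ c\in[l_a,u_a],\ \hat c\in[l^k_a,u^k_a]\big\}.
\]
On $\cube$, the function $m(x)=b_0^\top\mu+b_k^\top\nu+\sum_a\psi_a(x_a)$ is affine, with slopes $\psi_a(1)-\psi_a(0)\in[l_a,u_a]$. Let $\cM_k$ be the family of these functions. By linear programming duality, $g_{k,\lambda}(x)=\min_{m\in\cM_k}m(x)$.

The maximum defining $\psi_a$ is attained at one of at most six fixed points: the corners of the rectangle and the ends of its intersection with the diagonal. Thus $\psi_a(0)$ and $\psi_a(1)$ are maxima of at most six affine functions of $(\alpha,\beta)$, and this pair lies in a subspace of dimension at most $2r$. For fixed $\sigma\in[0,1]$, whether $\varphi_m(a)>\sigma$ is therefore decided by the signs of at most $36$ affine functions on this subspace. For $j\ge r$ items, the corresponding hyperplane arrangement has at most $(36ej/r)^{2r}$ faces. This is less than $2^j$ once $j/r$ exceeds an absolute constant. Hence the sets $\{a:\varphi_m(a)>\sigma\}$, $m\in\cM_k$, have VC dimension $O(r)$. Integrating over $\sigma$ shows that $\cM_k$ has sampling error $O(\sqrt{r/q})$.

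To solve (\ref{eq:erm}), enumerate which points attain $\psi_a(0)$ and $\psi_a(1)$ for the items of $\tau$. Each of the at most $36^q$ choices defines a polyhedron of multipliers, on which $P_\tau\varphi_m$ is affine and $m(x^0)$ is convex and piecewise linear. The objective is nonnegative. So the minimum is attained and can be found by linear programming.

Apply Lemma \ref{lem:sample} with $q=O(r/\delta^2)$ large enough that $2\eta+1/q\le\delta$. Do so for every $\lambda$ with $\lambda\varepsilon=j\delta\Phi(\{a\})$, where $a\in\cA$ and $j=0,\dots,\lceil n/\delta\rceil$, and list all functions $\lambda\varepsilon+M_{\tau,U}$. By (\ref{eq:dual}) these are majorants of $\Phi$.

For $x\ne0$, let $a\in x$ maximize $\Phi(\{a\})$. An optimal $\lambda$ in (\ref{eq:dual}) satisfies $\lambda\varepsilon\le\Phi(x)\le n\Phi(\{a\})$. Since $g_{k,\lambda}$ is nonincreasing in $\lambda$, rounding $\lambda$ up to the grid costs at most $\delta\Phi(\{a\})\le\delta\Phi(x)$. For $x=0$ the value $\lambda=0$ is optimal. In either case some member of the list is at most $(1+\delta)\Phi(x)+\delta D(x)$ at $x$, and (\ref{eq:list}) applies.
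\end{proof}

For fixed $r$ and a polynomially solvable nominal problem, Theorem \ref{thm:rank} gives a polynomial-time approximation scheme in both cases of Lemma \ref{lem:relative}, provided that $\kappa$ is fixed in case (a).

\subsection{The case of bandit feedback}
Let $\cS_0=[l,u]$, and let sample $k$ report only the total cost of an arbitrary set $A_k$:
\begin{equation}\label{eq:bandit}
\cS_k=\{c\in[l,u]:c(A_k)=l(A_k)+\sigma_k\},\qquad0\le\sigma_k\le d(A_k).
\end{equation}
In the worst case the costs outside $A_k$ are at their upper bounds, and as much of $\sigma_k$ as possible falls on $x\cap A_k$. Therefore
\begin{equation}\label{eq:two}
f_k(x)=l^\top x+\min\{\sigma_k+d(x\setminus A_k),\ d(x)\}.
\end{equation}
We must choose one of two majorants for each sample. Here a noisy choice causes only a relative error.

\begin{lemma}\label{lem:test}
Let $\sigma\ge0$, $0\le W\le U$ and $0\le\eta\le1$, and let $\widehat W$ be a random variable with $\E(\widehat W-W)^2\le\eta^2UW$. Put $V=\sigma+W$ if $\sigma+\widehat W\le U$, and $V=U$ otherwise. Then $\E V\le(1+2\eta)V^*$, where $V^*=\min\{\sigma+W,U\}$.
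\end{lemma}
\begin{proof}
Let $\Delta=|\sigma+W-U|$. If $V\ne V^*$, then $V-V^*=\Delta\le|\widehat W-W|$. When $V^*\ge U/2$, this gives $\E(V-V^*)\le\eta U\le2\eta V^*$. Otherwise $\Delta>U/2$ and $W\le V^*$, and Chebyshev's inequality gives $\E(V-V^*)\le\eta^2UW/\Delta\le2\eta V^*$.
\end{proof}

\begin{theorem}\label{thm:bandit}
Let $\cS_0=[l,u]$ and let the data be given by (\ref{eq:bandit}).
\begin{itemize}
\item[(i)] A deterministic algorithm solves (\ref{F}) within the ratio $1+\delta$ with $n^{O(1/\delta^2)}$ calls.
\item[(ii)] If $[l,u]=[0,1]^n$ and all $x\in X$ and all $A_k$ have $h\ge1$ items, then a randomized algorithm attains this ratio with probability at least $1/2$ with $2^{O(1/\delta^2)}$ calls.
\end{itemize}
The work per call is polynomial in the input size and $1/\delta$.
\end{theorem}
\begin{proof}
Let $x$ be optimal for (\ref{F}). As in the proof of Theorem \ref{thm:main}, it suffices to list majorants of $\bar f$ of which one is at most $(1+\delta)\bar f(x)$ at $x$.

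(i) Let $q=\lceil9/\delta^2\rceil$. For each $(\tau,U)\in\cA^q\times\Gamma$, put $\widehat W_k=U\,P_\tau(\cA\setminus A_k)$. Choose the first term in (\ref{eq:two}) if $\sigma_k+\widehat W_k\le U$ and the second otherwise, and average over $k$.

If $d(x)=0$, then $U=0$ gives an exact majorant at $x$. Otherwise take $U\in\Gamma$ with $d(x)\le U\le(1+1/q)d(x)$, and draw the entries of $\tau$ from $P(a)=d_ax_a/d(x)$. Lemma \ref{lem:test} applies with $W=U\,P(\cA\setminus A_k)$ and $\eta=q^{-1/2}$. The numbers $W$ and $U$ are $d(x\setminus A_k)$ and $d(x)$ multiplied by a common factor in $[1,1+1/q]$. So the expected value at $x$ of the chosen majorant is at most $(1+2q^{-1/2})(1+1/q)f_k(x)\le(1+\delta)f_k(x)$. Averaging over $k$ shows that a suitable $\tau$ exists.

(ii) Let $q=\lceil256/\delta^2\rceil$. Independently $q$ times, draw a uniform ordering of $\cA$ and an independent fair bit for each item. The \emph{signature} of a set lists, for each draw, the bit of the set's first item. If $|x\setminus A_k|=W$, then the first items of $x$ and $A_k$ differ with probability $2W/(h+W)$. So their signatures differ in each position independently with probability $p=W/(h+W)\le1/2$.

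Let $\hat p$ be the fraction of differing positions, truncated at $1/2$, and put $\widehat W_k=h\hat p/(1-\hat p)$. The map $p\mapsto hp/(1-p)$ is $4h$-Lipschitz on $[0,1/2]$. Hence
\[
\E(\widehat W_k-W)^2\le16h^2p/q\le16hW/q .
\]
The algorithm tries each of the $2^q$ strings as the signature of $x$. For each string it computes all $\widehat W_k$ and chooses the terms as in (i), with $U=h$. By Lemma \ref{lem:test} with $\eta=4q^{-1/2}\le\delta/4$, the correct string gives a majorant $M$ with $\E M(x)\le(1+\delta/2)\bar f(x)$. Markov's inequality for $M(x)-\bar f(x)\ge0$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\cS_0=[0,1]^n$ and $t=0$. Algorithms may be adaptive and randomized. They must always return a feasible decision and must succeed with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $\delta\le1/C$. In both parts the radius may be any $\varepsilon\in(0,\delta h]$.
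\begin{itemize}
\item[(i)] Let $r\ge1$ and $n\ge Cr^2/\delta^4$. There are $h$ and $K=O(n/\delta^2)$ samples, each reporting the total costs of $r$ disjoint sets, with the following property. Finding a decision within $2\delta h$ of the optimum, for every family $X$ of $h$-item sets, requires $n^{\Omega(r/\delta^2)}$ calls.
\item[(ii)] There are $h$, $n=O(\delta^{-6})$ and $K=O(\delta^{-4})$ samples of the form (\ref{eq:bandit}) with $|A_k|=h$, with the following property. Attaining the ratio $1+\delta$, for every family $X$ of $h$-item sets that contains $A_1,\dots,A_K$, requires $2^{\Omega(1/\delta^2)}$ calls.
\end{itemize}
\end{theorem}
\begin{proof}
In each part we construct sets $Y$ and $Z$ such that $z$ is the only acceptable answer for $X=Y\cup\{z\}$, for every $z\in Z$. We then bound the fraction of $Z$ that one vector can expose and apply Lemma \ref{lem:expose}.

A centered variable $S$ of variance $V$ satisfies $\E S_+\le\sqrt V/2$. If $S$ is a sum of independent centered variables bounded by $1$, and $V\ge1$, then $\E S^4\le3V^2+V\le4V^2$. In that case H\"older's inequality also gives $\E S_+\ge\sqrt V/4$.

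(i) Let $h$ be the largest multiple of $64^2$ not exceeding $r/(144\delta^2)$, and let $b=h/64$. For large $C$ we have $b\ge4r$ and $b=\Omega(r/\delta^2)$. Form $J=\lfloor n/64\rfloor$ disjoint blocks of $64$ items. Let $Z$ consist of all unions of $b$ blocks. Let $Y$ consist of all $h$-item sets made up of at most $b/64$ whole blocks and at most one item from each other block.

A random sample assigns each block independently to one of $r$ groups $G_1,\dots,G_r$, with probability $1/(2r)$ each, or otherwise to no group. It reports the total $\min\{h/(2r),|G_i|\}$ for $G_i$. The worst-case cost of an $h$-item set $x$ is then $h$ minus the \emph{saving}
\[
\sum_{i=1}^r\Big(|x\cap G_i|-\frac h{2r}\Big)_+ .
\]
For $x\in Y\cup Z$, each $|x\cap G_i|$ has mean $h/(2r)$. For $x\in Z$ it is $64$ times a binomial variable of variance at least $b/(4r)\ge1$, so the expected saving is at least $16r\sqrt{b/(4r)}=\sqrt{rh}$. For $x\in Y$ its variance is at most $(64b+h)/(2r)=h/r$, so the expected saving is at most $\sqrt{rh}/2$. The gap is at least $6\delta h$.

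By Hoeffding's inequality and a union bound, some $K=O(n/\delta^2)$ samples reproduce all these expectations within $\delta h$. Since $\bar f\le\Phi\le\bar f+\delta h$, we get $\Phi(y)\ge\Phi(z)+3\delta h$ for all $y\in Y$ and $z\in Z$.

Given $w$, let $T$ be the $h$ blocks of least weight. Suppose that $z$ has $j\le b/64$ blocks in $T$. Keep these, and replace the remaining $h-64j$ items by the cheapest item from each of $h-64j$ other blocks of $T$. This gives $y\in Y$ with $w(y)\le w(z)$, so $z$ is not exposed. Hence the exposed fraction of $Z$ is at most
\[
\binom{b}{b/64}\Big(\frac hJ\Big)^{b/64}\le\Big(\frac{64eh}{J}\Big)^{b/64}\le J^{-b/128},
\]
because $J\ge(64eh)^2$ for large $C$. This proves (i).

(ii) Let $b$ be the largest multiple of $16$ not exceeding $(192\delta)^{-2}$, and let $h=4b$. Take $8b$ \emph{shared} items, arranged in $2b$ pairs of two-item blocks, and divide the pairs into two halves of size $b$. A random set $A_k$ is formed by choosing a half uniformly, choosing one block uniformly from each of its pairs, and adding $2b$ new items that occur in no other sample. Its reported total is $b$. By (\ref{eq:two}), an $h$-item set $x$ has worst-case cost $h$ minus the saving $(|x\cap A_k|-b)_+$.

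Let $Z$ consist of the sets that take one whole block from every pair. Let $Y_0$ consist of the sets that take one whole block from each of at most $b/16$ pairs and one item from each block of the other pairs. Put $Y=Y_0\cup\{A_1,\dots,A_K\}$.

Let $E_j$ be the expected positive part of a sum of $j$ independent fair signs. Each $z\in Z$ has expected saving $E_b\ge\sqrt b/4$. Each $y\in Y_0$ has expected saving at most $\max_{j\le b/16}E_j\le\sqrt b/8\le E_b/2$. A set that takes one block from each pair of one half, and nothing else, has expected saving $E_b/2$. The gap is at least $\sqrt b/8\ge6\delta h$.

Choose $K=O(b/\delta^2)$ samples, with $K\ge1/\delta$, that reproduce the expected savings of all $2^{8b}$ sets of shared items within $\delta h$. The new items of $A_k$ add at most $h/K\le\delta h$ to its average saving. Therefore $\Phi(y)\ge\Phi(z)+2\delta h>(1+\delta)\Phi(z)$ for all $y\in Y$ and $z\in Z$.

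Given $w$, write the weights of the blocks of pair $j$ as $\mu_j\pm\Delta_j$ with $\Delta_j\ge0$. Let $T$ be the $b/16$ pairs with the largest $\Delta_j$, and let $\Delta=\min_{j\in T}\Delta_j$. Take the cheaper block in each pair of $T$ and the cheapest item of each block elsewhere. This gives a point of $Y_0$ of weight at most $\sum_j\mu_j-\sum_{j\in T}\Delta_j$. A uniform $z\in Z$ has weight $\sum_j(\mu_j+\zeta_j\Delta_j)$ with independent fair signs $\zeta_j$. If it is exposed, then
\[
0>\sum_{j\in T}(1+\zeta_j)\Delta_j+\sum_{j\notin T}\zeta_j\Delta_j\ge\frac{b\Delta}{16}+\sum_{j=1}^{2b}\zeta_j\min\{\Delta_j,\Delta\}.
\]
This is impossible if $\Delta=0$. Otherwise it has probability at most $e^{-b/1024}$ by Hoeffding's inequality, which proves (ii).
\end{proof}

In part (i), a $\delta$-optimal decision for $x^0=0$ is within $2\delta h$ of the optimum, and each sample has an exact envelope of size $N\le2^r$. Hence the exponents in Theorems \ref{thm:main}(i), \ref{thm:rank} and \ref{thm:bandit} are optimal up to constant factors. For $r=\lfloor\log_2n\rfloor$, each sample alone is solved exactly with at most $n$ calls, while all samples together need $n^{\Omega(\delta^{-2}\log n)}$. So the quasi-polynomial growth in Theorem \ref{thm:main}(ii) is unavoidable. Adding $1$ to every cost shows that the bound in part (i) also holds for the ratio $1+\delta$ on the support $[1,2]^n$.

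Two simple reductions explain the form of our guarantees.
\begin{itemize}
\item \textbf{Exact solution is NP-hard}, even in the setting of Theorem \ref{thm:bandit}(ii) with $X$ the family of all $h$-item sets. Given a graph with $K$ edges and $h\ge4$, let $A_k$ consist of the two ends of edge $k$ and $h-2$ new items, with total cost $1$. If $x$ contains $j$ vertices, then $K(h-\bar f(x))$ is an integer not exceeding $h-j$ plus the number of edges they span. Since $h-j+\binom j2<\binom h2$ for $j<h$, it reaches $\binom h2$ exactly when $x$ is a clique. For $\varepsilon=1/K$, solving (\ref{F}) thus decides the clique problem.
\item \textbf{The term $\delta D(x)$ cannot be dropped} from Theorem \ref{thm:rank} unless $\mathrm P=\mathrm{NP}$. Let $A_1,\dots,A_K$ partition the edges of a graph, and let sample $k$ state that the costs in $A_k$ sum to $1$ and all others vanish. Then $r=1$, and $K\bar f(x)$ counts the classes used by a path $x$. For $\varepsilon\le1/K$ we have $\bar f\le\Phi\le2\bar f$ on nonempty paths. Minimizing this count over the paths between two given nodes is NP-hard to approximate within any constant factor \cite{HMS}.
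\end{itemize}

\section{Conclusions}
The number of nominal problems needed to approximate the three-level model is governed by the complexity of a single sample and does not have to grow with the number of samples. We have determined its exponent up to constant factors for samples with small envelopes, for constraints of bounded rank and for bandit feedback. Theorem \ref{thm:envelope} shows that small envelopes exist whenever a single sample can be handled with few calls.

Our bounds concern orders of growth, and we have not tried to make the constants practical. Several questions remain. We do not know whether the loss from $\delta$ to $\delta^3$ in Theorem \ref{thm:envelope} is necessary, or whether that theorem holds if reductions are required to work only for deterministic costs with nonnegative coefficients. Our proofs also rely on binary decisions and, from Theorem \ref{thm:main} on, on the $l_1$ transport cost. General integer decisions and other norms remain open.

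\end{document}
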